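\documentclass[11pt]{article}
\usepackage[tbtags]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{mypro}{Proposition}[section]
\newtheorem{mythm}{Theorem}[section]
\newtheorem{mylem}{Lemma}[section]
\newtheorem{mycor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\HH}{\mathcal{H}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\title{\bf A Global Maximum Principle with a Conservation Law for Stochastic Control Problems with Free Delay and Free Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad We study a stochastic optimal control problem with one pointwise delay in the state and in the control. The control domain need not be convex, and the diffusion may be degenerate and may contain both delayed variables. Finitely many expectation constraints are allowed, and the horizon $T$ and the delay $\delta$ may be decision variables. We assume the usual $C^2$ bounds in the state, and $C^1$ dependence on time, including the dependence through the initial paths. We prove that the global maximum condition holds together with two further necessary conditions, with a common multiplier. The first is a conservation law. The energy $l+\langle p,b\rangle+\frac12\langle q,\sigma\rangle$, summed over the times $\tau,\tau+\delta,\dots$, corrected for explicit time dependence and conditioned at time $\tau$, is a martingale on each of the at most two intervals into which $T \bmod \delta$ divides $(0,\delta)$. This law does not follow from the maximum condition, even without delay. The second is a transversality condition for $(T,\delta)$ which needs no regularity of the optimal control. It covers all feasible directions if $T/\delta$ is not an integer, and those preserving $T/\delta$ otherwise. For unconstrained problems with no control delay and no delay in the diffusion, we also prove that the energy has a continuous version on $[0,T)$.

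\vspace{2mm}

\noindent{\bf Keywords:}\quad Stochastic optimal control; stochastic differential delay equations; maximum principle; conservation law; optimal delay; time change

\vspace{2mm}

\noindent{\bf Mathematics Subject Classification:}\quad 93E20, 60H10, 34K50, 49K45

\section{Introduction}

Besides the adjoint equation, Pontryagin's principle for ordinary differential equations \cite{PBGM} makes three statements about the Hamiltonian. The optimal control extremizes it, it is conserved up to the explicit dependence of the data on time, and it vanishes at a free terminal time. For {\it stochastic differential equations} (SDEs), the first statement was proved by Kushner \cite{Kushner72}, Bismut \cite{Bismut78} and Bensoussan \cite{Ben82} under restrictions on the diffusion or the control domain. Peng \cite{Peng90} removed these restrictions by means of a second-order adjoint process; see also Yong and Zhou \cite{YZ99}.

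For {\it stochastic differential delay equations} (SDDEs), \O ksendal and Sulem \cite{OS00} gave sufficient conditions. Chen and Wu \cite{CW10} obtained a necessary condition for convex control domains, using the {\it anticipated backward SDEs} (ABSDEs) of Peng and Yang \cite{PY09}. Our starting point is the global maximum principle of Meng and Shi \cite[Theorem 4.1]{MS19}. It allows a nonconvex domain, but assumes that an auxiliary adjoint process $K(\cdot)$ vanishes identically. Meng, Shi, Wang and Zhang \cite{MSWZ} removed this assumption, in a model which also has distributed state delay. Further results of Peng's type are due to Guatteri and Masiero \cite{GM23} for delay measures, to Guatteri, Masiero and Wessels \cite{GMW25} for mean-field systems, and to Li \cite{Li26} for forward-backward systems. In these works the horizon and the delay are fixed, and the necessary condition obtained is a maximum condition.

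The other two statements of Pontryagin have received less attention. For deterministic delay systems, Boccia and Vinter \cite{BV17} prove an integral maximum condition and, under additional hypotheses, a condition for a free terminal time. Yang \cite{Yang20} treats undelayed SDEs whose terminal time is determined by an expectation constraint. For a Markovian problem with smooth value function, a martingale form of energy conservation is found by differentiating the Bellman equation in time. Such laws are familiar in stochastic mechanics; see Thieullen and Zambrini \cite{TZ97}. That argument is not available for a degenerate delay system. Nor can one simply differentiate with respect to the delay. A change of $\delta$ by $\varepsilon$ typically moves $x(t-\delta)$ by $\sqrt\varepsilon$, and for a measurable control there is no rate at all for the change of $u(t-\delta)$.

In this paper we vary the clock of the system, with an adapted speed which is periodic with period $\delta$. The Brownian motion and the control are carried along with the clock. Two instants one delay apart then remain one delay apart, so neither the state nor the control has to be differentiated in time. The results are as follows. They use the standard assumption {\bf (A1)} and the time regularity assumption {\bf (A2)} of Section 3. The latter is not made in \cite{MS19,MSWZ}, and we do not need it for the maximum condition itself.

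$\bullet$ Theorem \ref{thm4.1} adds a conservation law to the global maximum principle. It holds with expectation constraints and without the hypothesis $K\equiv0$. For ordinary differential equations the conservation law is a consequence of the maximum condition. Here it is not: Example \ref{ex1} gives a continuum of controls which satisfy the maximum condition and violate the law. So for the model of \cite{MS19} with data satisfying {\bf (A2)}, our necessary conditions are strictly stronger than those of \cite{MS19,MSWZ}. Without delay they are strictly stronger than Peng's.

$\bullet$ The same theorem gives transversality conditions for a free horizon and a free delay, with a merely predictable optimal control. If $T/\delta$ is an integer, only variations preserving this ratio are covered. Example \ref{ex3} shows that the value can have a convex corner at such a point. Without constraints, the value is locally Lipschitz in $(T,\delta)$ (Corollary \ref{cor5.2}).

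$\bullet$ Without delay, the energy is given by an explicit conditional expectation (Corollary \ref{cor5.1}). If there are no constraints, and the delay enters only through the state in the drift and the running cost, the energy has a continuous version on all of $[0,T)$ (Theorem \ref{thm5.1}). This is a pathwise Weierstrass--Erdmann corner condition.

Several ingredients are borrowed. Variation of time goes back to the calculus of variations and to Dubovitskii and Milyutin \cite{DM65}. Grouping the instants $\tau+j\delta$ is the idea of Guinn's reduction \cite{Guinn76}. Buckdahn, Cannarsa and Quincampoix \cite{BCQ10} used deterministic time changes of Brownian motion to study the regularity of value functions. The definition of the second-order adjoint process through a quadratic form, and its use in Lemma \ref{lem4.1}, follow Du and Meng \cite{DM13} and Fuhrman, Hu and Tessitore \cite{FHT13}. The separation argument is the classical one.

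Section 2 recalls two standard estimates. Section 3 formulates the problem and studies variations of the clock. The main theorem is proved in Section 4. Section 5 treats three special cases, Section 6 contains examples, and Section 7 concludes.

\section{Preliminaries}

Let $B(\cdot)$ be a $d$-dimensional Brownian motion on a complete probability space $(\Omega,\F,\PP)$, with augmented natural filtration $\{\F_t\}_{t\ge0}$. We write $\E_t=\E[\,\cdot\,|\F_t]$, $\|\cdot\|_\beta$ for the norm of $L^\beta(\Omega)$, and $y^*=\sup_{0\le t\le T}|y(t)|$. For matrices, $\langle q,\sigma\rangle=\tr[q^\top\sigma]$. The constant $C$ may change from line to line. All martingales of this filtration are continuous.

The first result follows from Picard iteration and the inequalities of Burkholder--Davis--Gundy and Gronwall; see \cite[Chapter 5]{Mao97} and \cite[Lemma 2.1]{MS19}.

\begin{mypro}\label{pro2.1}
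Let $\beta\ge2$. Let $f(t,X)$ and $g(t,X)$ be progressively measurable functionals of the path of $X$ up to time $t$, uniformly Lipschitz for the supremum norm, with $f(\cdot,0),g(\cdot,0)\in L^\beta(dt\otimes d\PP)$. For a given continuous initial path, the equation $dX=f(t,X)dt+g(t,X)dB$ has a unique solution on $[0,T]$, and $X^*\in L^\beta$. If $Y$ has the same initial path and $dY=[f(t,Y)+f_1]dt+[g(t,Y)+g_1]dB$, then
\[
\|(X-Y)^*\|_\beta\le C\Big\|\int_0^T|f_1|dt\Big\|_\beta+C\Big\|\Big(\int_0^T|g_1|^2dt\Big)^{1/2}\Big\|_\beta,
\]
where $C$ depends only on $\beta$, $T$ and the Lipschitz constant.
\end{mypro}

The second concerns a linear ABSDE \cite{PY09}. It is obtained by solving an ordinary linear backward SDE on each of the intervals $[T-\delta,T]$, $[T-2\delta,T-\delta]$, and so on.

\begin{mypro}\label{pro2.2}
Let $a_1,a_2$ be bounded predictable processes of linear maps from $\R^n\times\R^{n\times d}$ to $\R^n$. Let $\xi\in L^2(\F_T)$, and let $f$ be predictable and square-integrable. Then
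\[
-dp(t)=\big\{a_1(t)(p(t),q(t))+\E_t[a_2(t+\delta)(p(t+\delta),q(t+\delta))]I_{[0,T-\delta)}(t)+f(t)\big\}dt-q(t)dB(t)
\]
has a unique square-integrable adapted solution with $p(T)=\xi$. For $s\in[0,T]$,
\[
\E_s\Big[\sup_{s\le t\le T}|p(t)|^2+\int_s^T|q|^2dt\Big]\le C\,\E_s\Big[|\xi|^2+\int_s^T|f|^2dt\Big].
\]
\end{mypro}

\section{Problem formulation and variation of the clock}

Let $\U\subseteq\R^k$ be nonempty. Let $\mathcal U[0,T]$ be the set of $\U$-valued, predictable, square-integrable processes on $[0,T]$. For $T,\delta>0$ and $v\in\mathcal U[0,T]$, consider
\begin{equation}\label{state}
\left\{\begin{aligned}
dX(t)&=b(t,X(t),X(t-\delta),v(t),v(t-\delta))dt\\
&\quad+\sigma(t,X(t),X(t-\delta),v(t),v(t-\delta))dB(t),\quad t\in[0,T],\\
X(t)&=\varphi(t),\ t\le0,\qquad v(t)=\eta(t),\ t<0,
\end{aligned}\right.
\end{equation}
with values in $\R^n$, and the functionals
\begin{equation}\label{cost}
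J^i(T,\delta,v)=\E\Big[\int_0^Tl^i(t,X(t),X(t-\delta),v(t),v(t-\delta))dt+h^i(X(T))\Big],\quad 0\le i\le m.
\end{equation}
Let $\mathbf D\subseteq(0,\infty)^2$ and $\mathbf C\subseteq\R^m$ be convex sets.

\vspace{1mm}
\noindent{\bf Problem (P).} Minimize $J^0(T,\delta,v)$ over $(T,\delta)\in\mathbf D$ and $v\in\mathcal U[0,T]$, subject to $(J^1,\dots,J^m)\in\mathbf C$.
\vspace{1mm}

The problem of \cite{MS19} is the case where $m=0$ and $\mathbf D$ is a single point. Write $z=(x,x_\delta)$. We use the following assumptions.

\vspace{1mm}
{\bf (A1)} The functions $b,\sigma,l^i$ of $(t,z,v,v_\delta)$ are Borel, continuous in $(v,v_\delta)$ and $C^2$ in $z$, and $h^i$ is $C^2$. The derivatives $b_z,\sigma_z,b_{zz},\sigma_{zz},l^i_{zz},h^i_{xx}$ are bounded, and so are the values of $b,\sigma,l^i,l^i_z$ at $z=0$. The initial paths are deterministic, $\varphi$ is continuous, and $\eta$ is Borel and $\U$-valued.

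\vspace{1mm}
{\bf (A2)} The set $\U$ is Borel and $\varphi$ is $C^1$. For $f=b,\sigma,l^i$ put
\[
\bar f(t,\theta,x,v)=f(t,x,\varphi(\theta),v,\eta(\theta)),\quad\theta<0.
\]
For fixed control values, $f$ is $C^1$ in $(t,z)$ and $\bar f$ is $C^1$ in $(t,\theta,x)$. Uniformly in the control values and for bounded $t,\theta$, we have $|f_t|\le C(1+|z|^j)$ and $|\bar f_\theta|\le C(1+|x|^j)$, where $j=1$ for $b,\sigma$ and $j=2$ for $l^i$.
\vspace{1mm}

The conditions on the costs in {\bf (A1)} are those used in \cite{MSWZ}. If $\eta$ is constant, the conditions on $\bar f$ follow from the others. By Proposition \ref{pro2.1}, all moments of $X^*$ are bounded uniformly in the control.

From now on $(T,\delta,u)$ is an optimal triple and $x(\cdot)$ is its trajectory. For any process $y$ we set $\hat y(t)=(y(t),y(t-\delta))$. The symbols $f(t),f_z(t),f_{zz}(t),f_t(t)$ denote values at $(t,\hat x(t),u(t),u(t-\delta))$, and
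\[
f_\theta(t)=\bar f_\theta(t,t-\delta,x(t),u(t))\ \text{ for }t<\delta,\qquad f_\theta(t)=0\ \text{ for }t\ge\delta.
\]

Call $\psi$ {\it elementary} if $\psi=\sum_j\xi_jI_{(s_j,s_{j+1}]}$, with deterministic times $0=s_0<s_1<\cdots\to\infty$ and uniformly bounded, real, $\F_{s_j}$-measurable $\xi_j$. Put
\[
\rho(s)=\int_0^{s\vee0}\psi(t)dt,\qquad A(s)=s+\rho(s).
\]
Suppose that $|\psi|\le\frac12$, let $\delta'>0$, and set $\alpha(s)=A^{-1}(A(s)-\delta')$. Then $\alpha$ is adapted and $\alpha(s)<s$. For $w\in\mathcal U[0,T]$ consider
\begin{equation}\label{clock}
\left\{\begin{aligned}
dY(s)&=(1+\psi(s))\,b(\Xi(s))ds+\sqrt{1+\psi(s)}\,\sigma(\Xi(s))dB(s),\quad s\in[0,T],\\
\Xi(s)&=\big(A(s),Y(s),Y(\alpha(s)),w(s),w(\alpha(s))\big),
\end{aligned}\right.
\end{equation}
with initial paths $\varphi$ and $\eta$, and define
\[
J^i_\psi(w)=\E\Big[\int_0^T(1+\psi(s))\,l^i(\Xi(s))ds+h^i(Y(T))\Big].
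\]
The next lemma realizes these numbers by an admissible control for the original Brownian motion.

\begin{mylem}\label{lem3.1}
Let {\bf (A1)} and {\bf (A2)} hold, and suppose that $T'=A(T)$ is not random. Then there is $v\in\mathcal U[0,T']$ such that $J^i(T',\delta',v)=J^i_\psi(w)$ for all $i$.
\end{mylem}

\begin{proof}
Write $\xi_j=F_j(B|_{[0,s_j]})$ with Borel $F_j$, $|F_j|\le\frac12$. Write $w(s)=\mathbf w(s,B)$ with a $\U$-valued predictable functional $\mathbf w$ on path space. Starting from $\tilde A(0)=0$ and $W(0)=0$, define recursively, for $s\in(s_j,s_{j+1}]$,
\begin{gather*}
a_j=1+F_j(W|_{[0,s_j]}),\qquad \tilde A(s)=\tilde A(s_j)+a_j(s-s_j),\\
W(s)=W(s_j)+a_j^{-1/2}\big[B(\tilde A(s))-B(\tilde A(s_j))\big].
\end{gather*}
By induction, $a_j$ is $\F_{\tilde A(s_j)}$-measurable and each $\tilde A(s)$ is a bounded stopping time. The process $B\circ\tilde A$ is a continuous martingale for $\{\F_{\tilde A(s)}\}$ with bracket $\tilde A(s)\,\mathrm{Id}$. By L\'evy's theorem, $W$ is a Brownian motion for this filtration. Thus $(W,\tilde A)$ has the law of $(B,A)$, and $\tilde A(T)=T'$.

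Set $v(t)=\mathbf w(\tilde A^{-1}(t),W)$. Composition with $\tilde A^{-1}$ sends $I_FI_{(s,\infty)}$, $F\in\F_{\tilde A(s)}$, to the predictable process $I_FI_{(\tilde A(s),\infty)}$. By a monotone class argument $v$ is predictable. It is square-integrable because $a_j\le\frac32$.

Let $X$ solve \eqref{state} for $(T',\delta',v)$. By the time change formula for stochastic integrals, $X\circ\tilde A$ solves \eqref{clock} with $B$ replaced by $W$ everywhere, including in $\psi$ and $w$. By pathwise uniqueness and Picard iteration, $(W,X\circ\tilde A)$ has the law of $(B,Y)$. The substitution $t=\tilde A(s)$ in \eqref{cost} finishes the proof.
\end{proof}

Let $\Psi$ be the vector space of elementary $\psi$ which are $\delta$-periodic and for which $\rho(T)$ and $\rho(\delta)$ are not random. For $\psi\in\Psi$ we always take $\delta'=\delta+\rho(\delta)$. Then $A(s+\delta)=A(s)+\delta'$ for $s\ge0$, so
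\begin{equation}\label{alpha}
\alpha(s)=s-\delta\ \text{ for }s\ge\delta,\qquad \alpha(s)=s-\delta+\rho(s)-\rho(\delta)<0\ \text{ for }0\le s<\delta.
\end{equation}
Hence in \eqref{clock} only the prescribed initial paths are evaluated at shifted times. For $\psi\in\Psi$ and $f=b,\sigma,l^i$, put
\[
D_\psi f(s)=\rho(s)f_t(s)+(\rho(s)-\rho(\delta))f_\theta(s).
\]
We introduce the variational equation
\begin{equation}\label{var}
dy=\big[b_z\hat y+\psi b+D_\psi b\big]ds+\big[\sigma_z\hat y+\tfrac12\psi\sigma+D_\psi\sigma\big]dB,\qquad y=0\text{ on }[-\delta,0],
\end{equation}
and the linear functionals
\[
L^i(\psi)=\E\Big[\int_0^T\big(l^i_z\hat y+\psi l^i+D_\psi l^i\big)ds+h^i_x(x(T))y(T)\Big].
\]
Let $\mathrm d(w,u)$ be the $dt\otimes d\PP$ measure of $\{w\ne u\}$.

\begin{mylem}\label{lem3.2}
Let {\bf (A1)} and {\bf (A2)} hold, and let $\psi\in\Psi$, $|\psi|\le\frac12$.

{\rm(a)} We have $|J^i_\psi(w)-J^i(T,\delta,w)|\le C\|\psi\|_\infty$, with $C$ independent of $w$ and locally uniform in $(T,\delta)$.

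{\rm(b)} If $\psi$ stays in a finite-dimensional subspace of $\Psi$ and $\|\psi\|_\infty+\mathrm d(w,u)\to0$, then
\[
J^i_\psi(w)-J^i(T,\delta,w)=L^i(\psi)+o(\|\psi\|_\infty).
\]
\end{mylem}

\begin{proof}
Let $X$ be the trajectory of $(T,\delta,w)$. By \eqref{alpha} and {\bf (A2)}, the coefficients of \eqref{clock} and \eqref{state}, evaluated along $X$, differ by at most $C\|\psi\|_\infty(1+X^*)$. Proposition \ref{pro2.1} gives $\|(Y-X)^*\|_\beta\le C\|\psi\|_\infty$ for each $\beta\ge2$. The growth conditions on the costs yield (a).

For (b), take sequences with $\varepsilon_j=\|\psi_j\|_\infty\to0$, $\varepsilon_j>0$, and $\mathrm d(w_j,u)\to0$. Passing to a subsequence, assume that $\psi_j/\varepsilon_j\to\psi$ uniformly. The corresponding $X_j$ and $Y_j$ tend to $x$, uniformly in time, in every $L^\beta$. By \eqref{alpha} and the mean value theorem in integral form, $y_j=(Y_j-X_j)/\varepsilon_j$ solves
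\[
dy_j=[b_z^j\hat y_j+f_j]ds+[\sigma_z^j\hat y_j+g_j]dB.
\]
Here $b^j_z,\sigma^j_z$ are uniformly bounded and $f_j,g_j$ are bounded in every $L^\beta(dt\otimes d\PP)$.

Outside a set of measure at most $2\mathrm d(w_j,u)$, both control arguments agree with those of $u$. The first derivatives of $f$ and $\bar f$ are continuous in the other arguments. Hence $b^j_z,\sigma^j_z,f_j,g_j$ converge in measure, and so in every $L^\beta$, to the corresponding terms of \eqref{var}. By Proposition \ref{pro2.1}, $\|(y_j-y)^*\|_2\to0$. The same mean value formula for $l^i$ and $h^i$ gives
$\varepsilon_j^{-1}[J^i_{\psi_j}(w_j)-J^i(T,\delta,w_j)]\to L^i(\psi)$.
Since also $L^i(\psi_j/\varepsilon_j)\to L^i(\psi)$, (b) follows.
\end{proof}

\section{Global maximum principle}

For $\lambda=(\lambda_0,\dots,\lambda_m)\in\R^{m+1}$ put $l=\sum_i\lambda_il^i$, and define $h$, $J$ and $L$ in the same way. The adjoint processes and Hamiltonians below depend linearly on $\lambda$. Let
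\[
H(t,z,v,v_\delta)=l(t,z,v,v_\delta)+\langle p(t),b(t,z,v,v_\delta)\rangle+\langle q(t),\sigma(t,z,v,v_\delta)\rangle.
\]
The symbols $H(t),H_z(t),H_{zz}(t),H_t(t),H_\theta(t)$ follow the convention of Section 3, with $p,q$ not differentiated. For instance, $H_t=l_t+\langle p,b_t\rangle+\langle q,\sigma_t\rangle$. The first-order adjoint equation is
\begin{equation}\label{adj}
-dp(t)=\big\{H_x(t)+\E_t[H_{x_\delta}(t+\delta)]I_{[0,T-\delta)}(t)\big\}dt-q(t)dB(t),\qquad p(T)=h_x(x(T)).
\end{equation}
It is uniquely solvable by Proposition \ref{pro2.2}. Suppose that $dy=(b_z\hat y+f)dt+(\sigma_z\hat y+g)dB$, with zero initial path and square-integrable $f,g$. It\^o's formula for $\langle p,y\rangle$ and a shift of the time variable by $\delta$ give
\begin{equation}\label{dual}
\E\Big[\int_0^Tl_z\hat y\,dt+h_x(x(T))y(T)\Big]=\E\int_0^T\big[\langle p,f\rangle+\langle q,g\rangle\big]dt.
\end{equation}
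Now let $dY=\tilde b\,dt+\tilde\sigma\,dB$ with initial path $\varphi$ and square-integrable $\tilde b,\tilde\sigma$, and let $\tilde l$ be integrable. Applying \eqref{dual} to $\xi=Y-x$, we obtain
\begin{equation}\label{exact}
\begin{aligned}
\E\Big[\int_0^T\tilde l\,dt+h(Y(T))\Big]-J(T,\delta,u)
&=\E\int_0^T\big[\tilde l+\langle p,\tilde b\rangle+\langle q,\tilde\sigma\rangle-H(t)-H_z(t)\hat\xi\big]dt\\
&\quad+\E\big[h(Y(T))-h(x(T))-h_x(x(T))\xi(T)\big].
\end{aligned}
\end{equation}

We next define the second-order adjoint process. For an adapted c\`adl\`ag process $g$ vanishing at negative times, put
$[g]_\beta=\big(\E\int_0^T|g|^\beta dt+\E|g(T)|^\beta\big)^{1/\beta}$.
When $[g]_2<\infty$, let $y=\mathcal Sg$ solve
\[
y(t)=g(t)+\int_0^tb_z\hat y\,ds+\int_0^t\sigma_z\hat y\,dB,\qquad y=0\text{ on }[-\delta,0).
\]
Proposition \ref{pro2.1}, applied to $y-g$, gives $[\mathcal Sg]_\beta\le C[g]_\beta$ for $\beta\ge2$. So the fundamental matrix $\Phi(\cdot,s)=\mathcal S(I_{[s,T]}\mathrm{Id})$ satisfies $[\Phi(\cdot,s)-\Phi(\cdot,s')]_\beta\le C|s-s'|^{1/\beta}$. By uniqueness, $\mathcal S(I_{[s,T]}\zeta)=\Phi(\cdot,s)\zeta$ for $\zeta\in L^2(\F_s)$. Define
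\begin{equation}\label{P}
\begin{aligned}
\Pi(s,s')&=\int_0^T\hat\Phi(t,s)^\top H_{zz}(t)\hat\Phi(t,s')dt+\Phi(T,s)^\top h_{xx}(x(T))\Phi(T,s'),\\
P(s)&=\E_s\Pi(s,s).
\end{aligned}
\end{equation}
Since $H_{zz}\in L^2(dt\otimes d\PP)$, H\"older's inequality with $\beta=12$ shows that $\Pi$ is continuous from $[0,T]^2$ to $L^{3/2}(\Omega)$. Hence $P$ is continuous in $L^{3/2}(\Omega)$, and we take a predictable version. The generalized Hamiltonian is
\begin{equation}\label{HH}
\begin{aligned}
\HH(t,v,v_\delta)&=H(t,\hat x(t),v,v_\delta)\\
&\quad+\tfrac12\tr\big\{[\sigma(t,\hat x(t),v,v_\delta)-\sigma(t)]^\top P(t)[\sigma(t,\hat x(t),v,v_\delta)-\sigma(t)]\big\}.
\end{aligned}
\end{equation}
For $w\in\mathcal U[0,T]$ we write $\Delta^w\HH(t)=\HH(t,w(t),w(t-\delta))-\HH(t,u(t),u(t-\delta))$.

\begin{Remark}\label{rem4.1}
Let $n=d=1$, and let $(P^\circ,Q^\circ)$ and $K$ solve equations (4.2) and (4.3) of \cite{MS19}. Thus
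$-K'=(b_{x_\delta}+\sigma_x\sigma_{x_\delta})P^\circ+\sigma_{x_\delta}Q^\circ+H_{xx_\delta}$.
Apply It\^o's formula to $P^\circ(t)\Phi(t,s)^2$ on $[s,T]$ and shift the anticipated terms by $\delta$. The terms in $\sigma_{x_\delta}^2P^\circ$ cancel, and we get
\[
P(s)=P^\circ(s)-2\,\E_s\int_s^TK'(t)\Phi(t,s)\Phi(t-\delta,s)dt.
\]
So $P=P^\circ$ when $K\equiv0$. In that case $\HH$ differs from the Hamiltonian of \cite{MS19} by a term independent of $(v,v_\delta)$.
\end{Remark}

\begin{mylem}\label{lem4.1}
Let {\bf (A1)} hold, let $\mathcal T\subset(0,T)$ be finite, and set $E_\varepsilon=\bigcup_{\tau\in\mathcal T}[\tau,\tau+\varepsilon]$. As $\varepsilon\to0$,
\[
J(T,\delta,w)-J(T,\delta,u)=\E\int_0^T\Delta^w\HH(t)dt+o(\varepsilon),
\]
uniformly over all $w\in\mathcal U[0,T]$ with $(w(t),w(t-\delta))=(u(t),u(t-\delta))$ for $t\in[0,T]\setminus E_\varepsilon$.
\end{mylem}

\begin{proof}
It suffices to argue along an arbitrary sequence of such pairs $(\varepsilon,w)$ with $\varepsilon\to0$. We may assume that the intervals forming $E_\varepsilon$ are disjoint and lie in $(0,T)$. Let $X$ be the trajectory of $w$, let $\xi=X-x$, and put $\Delta f(t)=f(t,\hat x(t),w(t),w(t-\delta))-f(t)$. By Proposition \ref{pro2.1}, $\|\xi^*\|_\beta=O(\sqrt\varepsilon)$ for all $\beta\ge2$.

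We use \eqref{exact} with $Y=X$. The quantity
\[
H(t,\hat X(t),w(t),w(t-\delta))-H(t,\hat X(t),u(t),u(t-\delta))-\Delta H(t)
\]
is bounded by $CI_{E_\varepsilon}(1+|p|+|q|+|\hat x|+|\hat X|)|\hat\xi|$. By the Cauchy--Schwarz inequality its expected integral is $o(1)O(\varepsilon)$. The error in the second-order Taylor expansion of $H(t,\cdot,u(t),u(t-\delta))$ is at most $\omega_\varepsilon(1+|p|+|q|)|\hat\xi|^2$, where $\omega_\varepsilon$ is bounded and tends to zero in measure. This error also contributes $o(\varepsilon)$, and $h$ is treated in the same way. Therefore
\begin{equation}\label{second}
J(T,\delta,w)-J(T,\delta,u)=\E\int_0^T\Delta H\,dt+\tfrac12\mathcal Q(\xi,\xi)+o(\varepsilon),
\end{equation}
where
\[
\mathcal Q(\xi,\xi')=\E\Big[\int_0^T\hat\xi^\top H_{zz}\hat\xi'dt+\xi(T)^\top h_{xx}(x(T))\xi'(T)\Big],\qquad|\mathcal Q(\xi,\xi')|\le C[\xi]_4[\xi']_4.
\]

We have $\xi=\mathcal S\big(\int_0^\cdot\Delta\sigma\,dB+R\big)$ for an It\^o process $R$ starting from zero. Its drift is bounded by $C|\hat\xi|^2+CI_{E_\varepsilon}(1+|\hat X|)$, and its diffusion by $C|\hat\xi|^2+CI_{E_\varepsilon}|\hat\xi|$. So $[R]_4=O(\varepsilon)$. Put $\zeta_\tau=\int_\tau^{\tau+\varepsilon}\Delta\sigma\,dB$. The process
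\[
\int_0^\cdot\Delta\sigma\,dB-\sum_{\tau\in\mathcal T}I_{[\tau+\varepsilon,T]}\zeta_\tau
\]
vanishes outside $E_\varepsilon$, so its $[\cdot]_4$ norm is $O(\varepsilon^{3/4})$. It follows that
\[
\mathcal Q(\xi,\xi)=\sum_{\tau,\tau'\in\mathcal T}\E\big[\zeta_\tau^\top\Pi(\tau+\varepsilon,\tau'+\varepsilon)\zeta_{\tau'}\big]+o(\varepsilon).
\]

By symmetry, consider $\tau\le\tau'$. The matrix may be replaced by its conditional expectation given $\F_{\tau'+\varepsilon}$, which converges in $L^{3/2}$ to $\E_{\tau'}\Pi(\tau,\tau')$. Since $\|\zeta_\tau\|_6\|\zeta_{\tau'}\|_6=O(\varepsilon)$, replacing it by this limit costs $o(\varepsilon)$. The terms with $\tau<\tau'$ then vanish, because $\E_{\tau'}\zeta_{\tau'}=0$. A diagonal term becomes $\E\int_\tau^{\tau+\varepsilon}\tr[\Delta\sigma^\top P(\tau)\Delta\sigma]dt$. By continuity in $L^{3/2}$, we may replace $P(\tau)$ by $P(t)$ with error $o(\varepsilon)$. Substitution in \eqref{second} proves the lemma.
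\end{proof}

We define the {\it energy} along the optimal triple by
\begin{equation}\label{energy}
\En(t)=l(t)+\langle p(t),b(t)\rangle+\tfrac12\langle q(t),\sigma(t)\rangle.
\end{equation}
It differs from $H(t)$ by the factor $\frac12$, which comes from Brownian scaling. Write
\[
T=N\delta+r,\qquad N\in\{0,1,2,\dots\},\quad0\le r<\delta.
\]
Under {\bf (A2)}, put, for $\tau\in(0,\delta)$,
\begin{equation}\label{Gamma}
\Gamma(\tau)=\sum_{j\ge0:\ \tau+j\delta<T}\Big[\En(\tau+j\delta)+\int_{\tau+j\delta}^TH_t(s)ds\Big]-\int_0^{\tau\wedge T}H_\theta(s)ds.
\end{equation}
For autonomous coefficients and constant initial paths, $\Gamma(\tau)$ is just the sum of the energies. In general, \eqref{dual} applied to \eqref{var} gives $L(\psi)=\E\int_0^T[\psi\En+\rho H_t+(\rho-\rho(\delta))H_\theta]ds$. By Fubini's theorem and the periodicity of $\psi$,
\begin{equation}\label{LGamma}
L(\psi)=\E\int_0^\delta\psi(\tau)\Gamma(\tau)d\tau,\qquad\psi\in\Psi.
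\end{equation}
We can now state the main result.

\begin{mythm}\label{thm4.1}
Let {\bf (A1)} and {\bf (A2)} hold, and let $(T,\delta,u)$ be optimal for Problem (P). Then there is $\lambda\in\R^{m+1}\setminus\{0\}$ with
\begin{equation}\label{mult}
\lambda_0\ge0,\qquad\sum_{i=1}^m\lambda_i\big(c_i-J^i(T,\delta,u)\big)\le0\quad\forall c\in\mathbf C,
\end{equation}
for which the following statements hold.

{\rm(i) (Maximum condition)} For every $w\in\mathcal U[0,T]$ we have $\E\int_0^T\Delta^w\HH(t)dt\ge0$. In particular, for every $v\in\U$, for a.e.\ $\tau\in[0,T]$, $\PP$-a.s.,
\begin{equation}\label{max}
\begin{aligned}
&\HH(\tau,v,u(\tau-\delta))+\E_\tau\big[\HH(\tau+\delta,u(\tau+\delta),v)\big]I_{[0,T-\delta)}(\tau)\\
\ge\ &\HH(\tau,u(\tau),u(\tau-\delta))+\E_\tau\big[\HH(\tau+\delta,u(\tau+\delta),u(\tau))\big]I_{[0,T-\delta)}(\tau).
\end{aligned}
\end{equation}

{\rm(ii) (Conservation law)} On each nonempty interval among $(0,r)$ and $(r,\delta)$ there is a continuous martingale $M$ such that
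\begin{equation}\label{law}
\E_\tau\Gamma(\tau)=M(\tau),\qquad\text{a.e. }\tau,\ \PP\text{-a.s.}
\end{equation}
We denote the mean of $M$ by $e_1$ on $(0,r)$ and by $e_2$ on $(r,\delta)$.

{\rm(iii) (Transversality)} If $r>0$, then
\begin{equation}\label{trans}
(e_1-e_2)(T'-T)+\big((N+1)e_2-Ne_1\big)(\delta'-\delta)\ge0\qquad\forall(T',\delta')\in\mathbf D.
\end{equation}
If $r=0$, then $e_2(\delta'-\delta)\ge0$ whenever $(N\delta',\delta')\in\mathbf D$.

Under {\bf (A1)} alone there is $\lambda\ne0$ satisfying \eqref{mult} and {\rm(i)}. If $m=0$, one can take $\lambda_0=1$.
\end{mythm}

\begin{proof}
Bold symbols $\mathbf J,\mathbf L$ denote vectors with components indexed by $0\le i\le m$. Let $\HH^i$ be the function \eqref{HH} for the $i$-th unit vector $\lambda$. For $w\in\mathcal U[0,T]$ define the integrable function $\gamma_w:(0,\delta)\to\R^{m+1}$ by
\[
\gamma^i_w(\tau)=\sum_{j\ge0:\ \tau+j\delta<T}\E\,\Delta^w\HH^i(\tau+j\delta).
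\]
Put $\bar c=(J^1,\dots,J^m)(T,\delta,u)$. Let $\mathcal K\subset\R^{m+1}$ consist of the following vectors:
\begin{itemize}
\item[(1)] $\gamma_w(\tau)$, where $w\in\mathcal U[0,T]$ and $\tau\in(0,\delta)\setminus\{r\}$ is a Lebesgue point of $\gamma_w$;
\item[(2)] $\mathbf L(\psi)$, where $\psi\in\Psi$ and $(T+\rho(T),\delta+\rho(\delta))\in\mathbf D$;
\item[(3)] $(a,\bar c-c)$, where $a\ge0$ and $c\in\mathbf C$.
\end{itemize}
If only {\bf (A1)} is assumed, we omit the vectors of type (2) and keep $\psi=0$ below.

{\it Step 1: the origin is not interior to the convex hull of $\mathcal K$.} Suppose that it is. Then there are $g_1,\dots,g_\nu\in\mathcal K$ and $\kappa>0$ such that the convex hull of the $g_j$ contains $\pm\kappa$ times each unit vector. Let $\Sigma=\{\mu\in[0,1]^\nu:\sum_j\mu_j\le1\}$, and take $\mu\in\Sigma$ and a small $\varepsilon>0$.

To each $g_j=\gamma_{w_j}(\tau_j)$ of type (1) attach the interval
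\[
O_j=\tau_j+\varepsilon\,[\mu_1+\dots+\mu_{j-1},\ \mu_1+\dots+\mu_j).
\]
For small $\varepsilon$, independent of $\mu$, these intervals are disjoint and lie in $(0,\delta)\setminus\{r\}$. Let $w$ equal $w_j$ on $O_j+\{0,\delta,2\delta,\dots\}$ and equal $u$ elsewhere. On the $j$-th set the pair $(w(t),w(t-\delta))$ equals $(w_j(t),w_j(t-\delta))$. Off these sets it equals $(u(t),u(t-\delta))$. Let $\psi=\varepsilon\sum\mu_j\psi_j$, the sum running over the $g_j=\mathbf L(\psi_j)$ of type (2). Define
\[
F_\varepsilon(\mu)=\varepsilon^{-1}\big[\mathbf J_\psi(w)-\mathbf J(T,\delta,u)\big]+\sum_{\text{type (3)}}\mu_jg_j.
\]
By Proposition \ref{pro2.1}, $F_\varepsilon$ is continuous on $\Sigma$. Lemma \ref{lem4.1} and the Lebesgue point property give
\[
\mathbf J(T,\delta,w)-\mathbf J(T,\delta,u)=\sum_{\text{type (1)}}\int_{O_j}\gamma_{w_j}(\tau)d\tau+o(\varepsilon)=\varepsilon\sum_{\text{type (1)}}\mu_jg_j+o(\varepsilon),
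\]
uniformly in $\mu$. Together with Lemma \ref{lem3.2}(b), this shows that $F_\varepsilon(\mu)\to\sum_j\mu_jg_j$ uniformly on $\Sigma$.

Let $\mathcal B$ be the closed $\ell^1$ ball of radius $\kappa$ in $\R^{m+1}$. Represent each vertex of $\mathcal B$ as a convex combination of the $g_j$ and extend linearly on each orthant. This gives a continuous map $\mu:\mathcal B\to\Sigma$ with $\sum_j\mu_j(\zeta)g_j=\zeta$. For small $\varepsilon$, the map
\[
\zeta\mapsto\zeta-F_\varepsilon(\mu(\zeta))-(\kappa/2,0,\dots,0)
\]
sends $\mathcal B$ into itself. By Brouwer's theorem, $F_\varepsilon(\mu)=(-\kappa/2,0,\dots,0)$ for some $\mu\in\Sigma$.

For this $\mu$ we have $J^0_\psi(w)<J^0(T,\delta,u)$. The vector $(J^1_\psi(w),\dots,J^m_\psi(w))$ is a convex combination of $\bar c$ and points of $\mathbf C$. Also $(T+\rho(T),\delta+\rho(\delta))\in\mathbf D$ by convexity. By Lemma \ref{lem3.1}, this contradicts optimality.

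Consequently there is $\lambda\ne0$ with $\lambda\cdot g\ge0$ for all $g\in\mathcal K$. The vectors of type (3) give \eqref{mult}.

{\it Step 2: the maximum condition.} For each $w$ we have $\lambda\cdot\gamma_w\ge0$ a.e. Integration over $(0,\delta)$ gives the integral inequality in (i). Now let $w=v$ on a predictable set $G\subset(j\delta,(j+1)\delta]\times\Omega$, and $w=u$ elsewhere. The two control arguments are then never changed at the same time. So the integral inequality says that the difference of the two sides of \eqref{max} has a nonnegative integral over $G$. Since $G$ and $j$ are arbitrary, \eqref{max} follows.

{\it Step 3: the conservation law.} Let $(t_1,t_2)$ be one of the two intervals, let $s\in(t_1,t_2)$ and $F\in\F_s$, and let $O,O'$ be intervals of the form $(a,a']$ contained in $(s,t_2]$. Extend
\[
\psi=I_F\big(|O|^{-1}I_O-|O'|^{-1}I_{O'}\big)
\]
periodically from $(0,\delta]$. Then $\rho(r)=\rho(\delta)=0$, and hence $\rho(T)=0$. So both $\psi$ and $-\psi$ give vectors of type (2), and $L(\psi)=0$. By \eqref{LGamma},
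\begin{equation}\label{M}
M(s):=\E_s\Big[\frac1{|O|}\int_O\Gamma(\tau)d\tau\Big]
\end{equation}
does not depend on the interval $O\subset(s,t_2]$. By the tower property $M$ is a martingale, and we take its continuous version.

Lebesgue's differentiation theorem in $L^1(\Omega)$ shows that, for a.e.\ $\tau$, we have $\E_s\Gamma(\tau)=M(s)$ for all rational $s\in(t_1,\tau)$. Letting $s\uparrow\tau$ gives \eqref{law}.

{\it Step 4: transversality.} Let $r>0$ and $(T',\delta')\in\mathbf D$. Put
\[
d_1=(T'-T)-N(\delta'-\delta),\qquad d_2=(N+1)(\delta'-\delta)-(T'-T).
\]
Let $\psi$ be the periodic function equal to $d_1/r$ on $(0,r]$ and to $d_2/(\delta-r)$ on $(r,\delta]$. Then $\rho(\delta)=\delta'-\delta$ and $\rho(T)=T'-T$. By \eqref{LGamma} and \eqref{law}, $0\le L(\psi)=e_1d_1+e_2d_2$, which is \eqref{trans}. If $r=0$, use $\psi\equiv(\delta'-\delta)/\delta$.
\end{proof}

\begin{Remark}
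(1) By Remark \ref{rem4.1}, \eqref{max} reduces to Theorem 4.1 of \cite{MS19} when $m=0$ and $K\equiv0$. For $m=0$, the pointwise maximum condition without $K\equiv0$ is due to \cite{MSWZ}. We have proved it here because, with constraints, (i), (ii) and (iii) must hold for the same $\lambda$.

(2) Part (ii) holds also when $T$ and $\delta$ are fixed. If $(T,\delta)$ is interior to $\mathbf D$, then (iii) says that the martingales in (ii) have mean zero. The choice $l^0=1$, $h^0=0$ gives time-optimal problems.
\end{Remark}

\section{Three special cases}

\noindent{\bf Case (i): no delay.} Suppose that the data do not depend on $(x_\delta,v_\delta)$. We may then fix any $\delta>T$, and the martingale in \eqref{law} can be identified.

\begin{mycor}\label{cor5.1}
Let the assumptions of Theorem \ref{thm4.1} hold for a problem without delay, with $\delta>T$. Put $S=h_{xx}(x(T))$ and
\[
G=\inf_{v\in\U}\Big\{l(T,x(T),v)+\langle h_x(x(T)),b(T,x(T),v)\rangle+\tfrac12\tr\big[\sigma(T,x(T),v)^\top S\sigma(T,x(T),v)\big]\Big\}.
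\]
Then, in addition to Peng's maximum condition,
\begin{equation}\label{nodelay}
\En(t)=\E_t\Big[G-\int_t^TH_t(s)ds\Big],\qquad\text{a.e. }t\in[0,T],\ \PP\text{-a.s.}
\end{equation}
If the horizon is free in a neighbourhood of $T$, then $\E G=0$.
\end{mycor}

\begin{proof}
Here $N=0$, $r=T$, $e_2=0$, and $\Gamma(t)=\En(t)+\int_t^TH_t\,ds$ on $(0,T)$. By \eqref{law}, \eqref{trans} and \eqref{M}, it suffices to prove that
\begin{equation}\label{limit}
\varepsilon^{-1}\E\int_{T-\varepsilon}^T|\En(t)-G|dt\to0.
\end{equation}
Put $s=T-\varepsilon$. By \eqref{adj} and by Taylor's formula, with errors in $L^2(\Omega)$,
\begin{align*}
h_x(x(T))&=p(s)+\int_s^Tq\,dB+o(\sqrt\varepsilon),\\
h_x(x(T))&=h_x(x(s))+\int_s^Th_{xx}(x(s))\sigma(t)dB(t)+o(\sqrt\varepsilon).
\end{align*}
Subtract these equations and remove the conditional mean given $\F_s$. It\^o's isometry gives $\E\int_s^T|q-h_{xx}(x(s))\sigma|^2dt=o(\varepsilon)$.

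Thus $q-S\sigma$, $p-h_x(x(T))$ and $P-S$ tend to zero in $L^{3/2}$ for the probability measure $\varepsilon^{-1}dt\otimes d\PP$ on $[s,T]\times\Omega$. For any matrix $\sigma'$,
\[
\langle S\sigma,\sigma'\rangle+\tfrac12\tr[(\sigma'-\sigma)^\top S(\sigma'-\sigma)]-\tfrac12\langle S\sigma,\sigma\rangle=\tfrac12\tr[\sigma'^\top S\sigma'].
\]
The data are locally Lipschitz in $(t,x)$ with polynomial bounds, uniformly in $v$. Hence $\HH(t,v)-\frac12\langle q(t),\sigma(t)\rangle$ converges to the expression in braces, uniformly in $v$, in $L^1$ for the same measure. By \eqref{max}, applied to a countable dense subset of $\U$, its infimum over $v$ is $\En(t)$. This proves \eqref{limit}.
\end{proof}

\noindent{\bf Case (ii): no constraints.} Let $m=0$, $\lambda_0=1$ and $V(T,\delta)=\inf_vJ^0(T,\delta,v)$.

\begin{mycor}\label{cor5.2}
Under {\bf (A1)} and {\bf (A2)}, $V$ is locally Lipschitz on $(0,\infty)^2$. If $T/\delta$ is not an integer and $V(T,\delta)$ is attained by $u$, then
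\begin{equation}\label{super}
\begin{aligned}
V(T',\delta')\le V(T,\delta)&+(e_1-e_2)(T'-T)+\big((N+1)e_2-Ne_1\big)(\delta'-\delta)\\
&+o(|T'-T|+|\delta'-\delta|).
\end{aligned}
\end{equation}
If $V$ is also differentiable at this point, then $V_T=e_1-e_2$ and $V_\delta=(N+1)e_2-Ne_1$.
\end{mycor}

\begin{proof}
Lemmas \ref{lem3.1} and \ref{lem3.2}(a) do not use optimality. With $\psi\equiv\delta'/\delta-1$ they give $V(T\delta'/\delta,\delta')\le V(T,\delta)+C|\delta'-\delta|$, locally uniformly. Extending or restricting a control and applying It\^o's formula to $h(X)$ shows that $V$ is Lipschitz in $T$, locally uniformly in $(T,\delta)$. Combining these bounds and exchanging the two points proves the first claim. For \eqref{super}, apply Lemmas \ref{lem3.1} and \ref{lem3.2}(b) with $w=u$ and the function $\psi$ of Step 4 above.
\end{proof}

\noindent{\bf Case (iii): state delay in the drift and running cost only.} Here we may also use clocks which are not periodic. They shift the rough path $x(\cdot-\delta)$, so we do not differentiate the cost. Instead we compare averages of the energy on successive dyadic scales. Note that $u$ is only predictable, and that $q$ is a priori only square-integrable.

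\begin{mythm}\label{thm5.1}
Let {\bf (A1)} and {\bf (A2)} hold, with $m=0$ and $\lambda_0=1$. Suppose that $b,l$ do not depend on $v_\delta$ and that $\sigma=\sigma(t,x,v)$. If $u$ is optimal, then $\En$ agrees $dt\otimes d\PP$-a.e.\ with an adapted process whose paths are continuous on $[0,T)$.
\end{mythm}

\begin{proof}
Fix $T_0<T$ and $R>0$. Let $\Omega_R(s)$ be the event that the H\"older norm of $x$ of order $\frac13$ on $[-\delta,s]$, including the supremum norm, is at most $R$. By Kolmogorov's criterion, $\PP(\Omega_R(T))\to1$ as $R\to\infty$. For $0\le s\le T_0$ and $0<2\nu\le\min\{1,\delta,T-T_0\}$ put
\[
m_\nu(s)=\E_s\Big[\frac1\nu\int_s^{s+\nu}\En(t)dt\Big].
\]
The process inside the brackets is continuous and has an integrable supremum. Approximating it by polygonal interpolation and using Doob's weak inequality, we see that $m_\nu$ has a continuous version.

{\it Step 1: a local change of clock.} Fix $s$, $\nu$, $|\varepsilon|\le\frac12$, and an event $F\in\F_s$ with $F\subset\Omega_R(s)$ and $\PP(F)>0$. In \eqref{clock} take $w=u$, $\delta'=\delta$ and
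\[
\psi=\varepsilon I_F\big(I_{(s,s+\nu]}-I_{(s+\nu,s+2\nu]}\big).
\]
Then $A(T)=T$, so $J_\psi(u)\ge J(T,\delta,u)$ by Lemma \ref{lem3.1}. We have $Y=x$ up to time $s$ and off $F$. Moreover $|A(t)-t|\le\nu$ and $|\alpha(t)-t+\delta|\le\nu$, and both differences vanish outside $O=[s,s+2\nu]\cup[s+\delta,s+\delta+2\nu]$.

In this step all norms and the expectation $\E^F$ refer to $\PP(\cdot\,|F)$. Constants may depend on $R$, but not on $s,\nu,\varepsilon,F$. By Propositions \ref{pro2.1} and \ref{pro2.2}, applied from time $s$, all moments of $x^*$ and $Y^*$ are bounded, and
\[
\|Y(t)-Y(t')\|_\beta\le C|t-t'|^{1/3}\ \text{ on }[-\delta,T],\qquad\E^F\Big[\sup_{s\le t\le T}|p(t)|^2+\int_s^T|q|^2dt\Big]\le C.
\]
Let $\tilde b,\tilde\sigma,\tilde l$ be the drift, diffusion and running cost of the system \eqref{clock}. Let $f^Y(t)$ be the original coefficient $f$ evaluated at $(t,\hat Y(t),u(t))$. With errors in every $L^\beta$, uniformly in $t$,
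\begin{gather*}
\tilde b=(1+\psi)b^Y+I_O\cdot O(\nu^{1/3}),\qquad\tilde l=(1+\psi)l^Y+I_O\cdot O(\nu^{1/3}),\\
\tilde\sigma=\sqrt{1+\psi}\,\sigma^Y+I_O\cdot O(\nu).
\end{gather*}
The last estimate uses the absence of delay in $\sigma$. Proposition \ref{pro2.1} gives
\[
\|(Y-x)^*\|_4\le C\varrho,\qquad\varrho:=|\varepsilon|\sqrt\nu+\nu^{4/3}.
\]Insert these formulas in \eqref{exact} and divide by $\PP(F)$. The Taylor remainders of $H$ and $h$ contribute $O(\varrho^2)$. The errors in $\tilde b$ and $\tilde l$ contribute $O(\nu^{4/3})$, and the error in $\tilde\sigma$ contributes $O(\nu^{3/2})$. Replacing $Y$ by $x$ in the terms multiplied by $\psi$ or $\sqrt{1+\psi}-1$ costs $O(|\varepsilon|\sqrt\nu\,\varrho)$. Hence
\[
0\le\E^F\int_s^{s+2\nu}\Big[\psi\big(l+\langle p,b\rangle\big)+\big(\sqrt{1+\psi}-1\big)\langle q,\sigma\rangle\Big]dt+C(\varepsilon^2\nu+\nu^{4/3}).
\]
Since $|\psi-2(\sqrt{1+\psi}-1)|\le\psi^2$, we may replace the integrand by $2(\sqrt{1+\psi}-1)\En$ after increasing $C$.

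{\it Step 2: comparison of scales.} Write $m'=m_\nu(s)$ and $m''=2m_{2\nu}(s)-m_\nu(s)$. These are the conditional averages of $\En$ over the two halves of $[s,s+2\nu]$. Since $F$ was arbitrary, almost surely on $\Omega_R(s)$,
\[
0\le2(\sqrt{1+\varepsilon}-1)m'+2(\sqrt{1-\varepsilon}-1)m''+C(\varepsilon^2+\nu^{1/3}).
\]
Taking $\varepsilon=\pm\frac12\nu^{1/6}$ gives $|m'-m''|\le C\nu^{1/6}(1+|m'|+|m''|)$. For $\nu$ below a threshold depending on $R$, this implies
\begin{equation}\label{dyadic}
|m_\nu(s)-m_{2\nu}(s)|\le C\nu^{1/6}\big(1+|m_{2\nu}(s)|\big).
\end{equation}
By continuity, almost surely on $\Omega_R(T)$, \eqref{dyadic} holds for all $s\in[0,T_0]$ and all small $\nu=2^{-j}$.

Since $\sum_j2^{-j/6}<\infty$, iteration shows that $m_{2^{-j}}$ is bounded on $[0,T_0]$ uniformly in $j$, and then that it converges uniformly. Letting $R\to\infty$, we get almost sure uniform convergence to a continuous adapted process. Finally,
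\[
\E\int_0^{T_0}|m_\nu(s)-\En(s)|ds\le\E\int_0^{T_0}\Big|\frac1\nu\int_s^{s+\nu}\En(t)dt-\En(s)\Big|ds\to0,
\]
so the limit equals $\En$ a.e. Let $T_0\uparrow T$.
\end{proof}

\section{Solvable examples}

In this section $d=1$, $m=0$ and $c=\sqrt{2/\pi}$. The coefficients are autonomous and the initial paths are constant. So {\bf (A2)} holds and $H_t=H_\theta=0$. We set $\sgn0=1$.

\begin{Example}[The conservation law is not implied by the maximum condition]\label{ex1}
Let $a\in(-1,0]$, $\U=\{a,1\}\times\{-1,1\}$, $T=2\delta$, $\varphi=0$ and $\eta=(1,1)$. Consider
\[
dX_1(t)=v_1(t-\delta)dB(t),\qquad dX_2(t)=v_2(t)dt,\qquad J=\E[X_1(T)X_2(T)].
\]
Take any Borel function $\chi:[0,\infty)\to\{a,1\}$ with $\chi=1$ on $[0,\delta]$, and put
\[
u_1(t)=\chi(t+\delta),\qquad u_2(t)=-\sgn x_1(t),\qquad\Lambda(t)=\int_0^t\chi^2ds.
\]
Then $x_1=\int_0^\cdot\chi\,dB$ and $J=-c\int_0^T\sqrt{\Lambda(t)}\,dt$. The adjoint processes along this control are $p(t)=(\E_tx_2(T),x_1(t))$ and $P=h_{xx}$. Since $P_{11}=0$,
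\[
\HH(t,v,v_\delta)=q_1(t)\,v_{\delta,1}+x_1(t)\,v_2.
\]
Let $g(\Lambda,\cdot)$ be the centred normal density with variance $\Lambda$. The martingale representation of $\sgn x_1(s)$ and the stochastic Fubini theorem give, for a.e.\ $t$,
\[
q_1(t)=-2\chi(t)\int_t^Tg\big(\Lambda(s)-\Lambda(t),x_1(t)\big)ds,
\]
with $q_1(t)=0$ where $\chi(t)=0$. Where $\chi\ne0$, the sign of $q_1$ is opposite to that of $\chi$. Therefore $(u(t),u(t-\delta))$ minimizes $\HH(t,\cdot,\cdot)$ over all of $\U\times\U$. So every one of these controls satisfies Theorem \ref{thm4.1}(i). There is no state delay, hence $K\equiv0$, and the conditions of \cite{MS19,MSWZ} exclude none of them.

On the other hand,
\[
\E\En(t)=-c\sqrt{\Lambda(t)}-\frac c2\,\chi(t)^2\int_t^T\frac{ds}{\sqrt{\Lambda(s)}}.
\]
This is constant on $(0,\delta)$, where $\Lambda(t)=t$. The law \eqref{law} requires $\E\En(\tau)+\E\En(\tau+\delta)$ to be constant, so $\E\En$ must be constant on $(\delta,2\delta)$. Then $\chi^2$ agrees a.e.\ on that interval with a continuous function. As it takes only two values, it is constant. Thus only two choices of $\chi|_{(\delta,2\delta)}$ remain out of the whole continuum.

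If $v_1(t-\delta)$ is replaced by $v_1(t)$ and $u_1=\chi$, the formulas for $p$, $q_1$ and $\E\En$ are unchanged. Every such control satisfies Peng's condition, while \eqref{nodelay} forces $\chi=1$ a.e.\ on $[0,T]$.
\end{Example}

\begin{Example}[An optimal delay]\label{ex2}
Let $T=1$ be fixed and $\delta\in(0,1)$ free. Let $\U=\{-1,1\}$, $dX=dB$, $\varphi=0$, $h=0$ and
\[
l=v(x-x_\delta)+(x-x_\delta)^2.
\]
For given $\delta$ the optimal control is $u=-\sgn Z$, where $Z(t)=B(t)-B((t-\delta)^+)$. The solution of \eqref{adj} is
\[
p(t)=\E_t\int_t^{(t+\delta)\wedge1}\big(2Z(s)-\sgn Z(s)\big)ds.
\]
Put $F(s)=s-c\sqrt s$. Computing $q$ as in Example \ref{ex1}, we find
\[
\E\En(t)=F(t\wedge\delta)+\int_t^{(t+\delta)\wedge1}F'(s\wedge\delta)ds.
\]
If $1/\delta$ is not an integer, summation gives
\[
e_1=(N+1)F(\delta)+(1-\delta)F'(\delta),\qquad e_2=NF(\delta)+(1-\delta)F'(\delta).
\]
Condition \eqref{trans} becomes $(1-\delta)F'(\delta)=0$, that is, $\delta=1/(2\pi)$. This is indeed the minimizer of $V(1,\delta)=\int_0^1F(t\wedge\delta)dt$.

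Varying the delay with the control held fixed does not give this equation. We have
\[
J(1,\delta',u)=\int_0^1\Big[t\wedge\delta'-c\,\frac{t\wedge\delta\wedge\delta'}{\sqrt{t\wedge\delta}}\Big]dt.
\]
At $\delta'=\delta$ the right derivative is $1-\delta$ and the left derivative is $(1-\delta)(1-c/\sqrt\delta)$. These yield only the inequality $\delta\le2/\pi$.
\end{Example}

\begin{Example}[Two restrictions are needed]\label{ex3}
Let $b=\sigma=0$, $h=0$, $\U=\{0,1\}$, $\eta=0$, $\delta=1$ and $l=\frac12-v(1-v_\delta)$. Minimizing separately along each set $\{\tau,\tau+1,\dots\}$ gives
\[
V(T,1)=\tfrac12|T-1|-\tfrac12,\qquad0<T\le2.
\]
No inequality of the form \eqref{super} holds at $T=\delta=1$. So integer ratios must be excluded in Corollary \ref{cor5.2}.

For $T=3$ the optimal control takes the values $1,0,1$ on the three unit intervals, and $\En$ takes the values $-\frac12,\frac12,-\frac12$. So Theorem \ref{thm5.1} fails with a control delay, and the sum in \eqref{Gamma} can be constant while the energy itself jumps.
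\end{Example}

\section{Concluding remarks}

Under {\bf (A1)} and {\bf (A2)}, we have supplemented the global maximum principle for stochastic delay systems by a conservation law and by transversality conditions for the horizon and the delay. These conditions involve only the first-order adjoint pair. They compare the optimal process at different instants, and they contain information that the maximum condition does not.

Three questions are not settled here. At integer ratios $T/\delta$ we have not derived one-sided conditions in the directions which change the ratio. Periodic clocks are tied to a single delay, so the argument does not give separate conditions for several independent delays. Finally, we do not know whether Theorem \ref{thm5.1} remains true when the diffusion depends on the delayed state.

\end{document}
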